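# Optimal Expected Range for Validating $k$-Nearest Neighbor Classifiers with $k\le n/\mathrm{polylog}(n/\delta)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to an absolute constant factor, the smallest expected range of a distribution-free PAC error bound for a binary $k$-nearest neighbor classifier. Let $n$ be the number of in-sample examples, let $k$ be odd, and let $\delta\le 1/16$ be the bound failure probability. If $k\ln^A(n/\delta)\le n$, where $A$ is an absolute constant, then the optimal expected range has order
$$\min\{k,\ln(n/k)\}^{1/4}\sqrt{\ln(1/\delta)/n}.$$
This range is achievable for every distance function, with no dependence on dimension. On one fixed metric space, no validation method does better.

**Index Terms**

Classifier validation, Minimax bounds, Nearest neighbor, PAC bounds, Statistical learning

## I. INTRODUCTION

A classifier is built from labeled in-sample examples and judged by its error rate on new ones. Validation is the task of bounding that rate. A fresh test set of $n$ examples gives a probably approximately correct (PAC) bound with range $O(\sqrt{\ln(1/\delta)/n})$ and failure probability $\delta$. This paper asks how much wider the range must be for a $k$-nearest neighbor ($k$-nn) classifier when the same $n$ examples must both form the classifier and validate it.

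Devroye and Wagner [3] used one withheld set to get range $O((k/n)^{1/3})$. Bax [4] used two to get expected range $O((k/n)^{2/5})$. Bax, Weng, and Tian [1] combined many withheld sets by inclusion and exclusion, reaching expected range $n^{-1/2+o(1)}$ for fixed $k$. Their later method [2] has range $O(\sqrt{(k+\ln n)\ln(1/\delta)/n})$. That is the closest earlier result.

Other work concerns the leave-one-out estimate. Its mean squared error is $O(\sqrt k/n)$ [3], [5], [6], and the exponential inequalities for it in [3], [7] depend on the input dimension. Nachum, Urbanke, and Weinberger [8] prove lower bounds for cross-validation using majority votes. Yi [9] studies minimax risk for Good–Turing estimation with known neighborhoods, a close relative of the counting problem used below.

For $k\ln^A(n/\delta)\le n$, we replace the factor $\sqrt{k+\ln n}$ by $\min\{k,\ln(n/k)\}^{1/4}$ and prove that this factor is optimal. The condition allows $k$ within a polylogarithmic factor of $n$ when $\delta$ is polynomially small. For $k\le n^{0.99}$, it allows $\delta$ as small as $\exp(-n^c)$ for some $c>0$. As in [1], the range is computed from the data and we bound its expectation. For $k\le n^{1/A}$, it is nonrandom.

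The proof expands the vote in Fourier frequencies. Low frequencies are handled by a corrected leave-one-out estimate. High frequencies are handled by withholding examples while keeping a few of their neighborhood counts. The analysis adapts Chang's use of dissociated sets [10], Pisier's $p$-orthogonal sums [11], and region growing [12]. The lower bound adapts ideas from mixture estimation by Kim [13] and by Polyanskiy and Wu [14].

Section II sets up notation and tools. Section III states and proves the results. Section IV discusses what remains open. The appendix proves three auxiliary facts.

## II. DEFINITIONS, NOTATION, COUNT STATISTICS, AND MOMENT INEQUALITIES

Let $F$ consist of $n$ examples drawn i.i.d. from a distribution $D$, with labels in $\{0,1\}$. Let $k\le n$ be odd and $\kappa=(k+1)/2$. The distance may be any measurable real function of two inputs. Each input carries an independent uniform mark, and distance ties go to the smaller mark. Let $p^*$ be the out-of-sample error rate, given $F$, of the $k$-nn classifier based on all of $F$.

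A *method* computes an estimate $\hat p$ and a range $\epsilon$ from $F$, $k$, $\delta$, and the distance. It is *valid* if $\Pr\{|p^*-\hat p|>\epsilon\}\le\delta$ for every $D$. Put
$$t=\ln(1/\delta),\qquad L=\ln(n/k),\qquad \Lambda=\min\{k,L\}.$$
The letters $c,C$ and the relations $\lesssim,\asymp$ involve positive absolute constants. We write $I$ for indicators and $\|Z\|_r=(E|Z|^r)^{1/r}$.

The upper bounds assume
$$0<\delta\le 1/16,\qquad k\ln^A(n/\delta)\le n. \tag{1}$$
Let $M$ be the least even integer that is at least $\ln^2(n/\delta)$ and, if $k\le n^{1/A}$, also at least $k$. Then $kM^{A/3}\le n$. We write $\mathrm{poly}$ for a power of $M$ whose exponent is absolute and does not depend on $A$. We choose $A$ last, so we may assume that $n$ and $M$ are large and that every poly is at most $(n/k)^{1/100}$.

A probability or mass is *negligible* if it is at most $e^{-cM^2}$. If each fixed input is bad with negligible probability, then by Markov's inequality the bad inputs have negligible mass, except with negligible probability. Our variables are bounded by powers of $n$, so negligible events change their $M$th norms by less than any fixed power of $1/n$.

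**Counts.** Fix a label. Condition on all labels and on the inputs of the other class. The $m$ inputs with the fixed label, called *points*, are i.i.d. from some distribution $\mu$.

For a *query* $x$, let $B_x$ be the set of inputs that $x$ ranks ahead of its $\kappa$th nearest example of the other class. If there is no such example, $B_x$ is the whole space. Let $b_x=\mu(B_x)$, and let $N(x)$ count the points in $B_x$. The fixed label wins at $x$ exactly when $N(x)\ge\kappa$. So the error rate on this class is $\mu(\Psi^*)=\int\Psi^*d\mu$, where
$$\Psi^*(x)=I(N(x)<\kappa)=\frac1{2\pi}\int_{-\pi}^{\pi}\sum_{j=0}^{\kappa-1}e^{i\omega(N(x)-j)}\,d\omega. \tag{2}$$

An *item* is a pair $q=(x,\omega)$ with $|\omega|\le\pi$. Put $a_q=\omega I_{B_x}$, $\gamma(\omega)=\min\{n,1/|\omega|\}$, and $dq=\gamma(\omega)\,d\omega\,d\mu(x)$. A *count statistic* is a function
$$\Psi(x)=\int \psi(x,\omega)e^{i\omega N(x)}\gamma(\omega)\,d\omega$$
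with known coefficients satisfying $|\psi|\le1$ and $\psi(x,-\omega)=\overline{\psi(x,\omega)}$. It is real and $O(\ln n)$. Equation (2) is an example. Conditioning on some points only changes the phases of $\psi$. All our choices for items will be symmetric under $\omega\mapsto-\omega$.

**A product formula.** For a real function $f$ and a block of points $V$, write
$$f(V)=\sum_{z\in V}f(z),\qquad \Gamma(f)=\mu(e^{if}),\qquad [f]^2=\mu(|e^{if}-1|^2).$$
The bracket obeys the triangle inequality, and $\min_{\phi\in\mathbb R}[f-\phi]^2=2(1-|\Gamma(f)|)$.

Let $V=(z_1,\dots,z_v)$ be i.i.d. from $\mu$. Given functions $f_q$ and numbers $\phi_q$, set
$$Z_j=\int \psi(z_j,\omega)\,e^{i\phi_{(z_j,\omega)}+if_{(z_j,\omega)}(V-z_j)}\gamma(\omega)\,d\omega-\int\psi(q)e^{if_q(V)}dq.$$
With $q_l=(x_l,\omega_l)$ and $f=\sum_{l\le r} f_{q_l}$,
$$E\{Z_1\cdots Z_r\}=\int\Gamma(f)^{v-r}\prod_{l=1}^r\psi(q_l)\Big(e^{i\phi_{q_l}+i\sum_{j\ne l}f_{q_j}(x_l)}-\Gamma(f)\Big)dq_l. \tag{3}$$
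To check this, expand the product. If $Z_l$ contributes its first term, then $z_l=x_l$. Otherwise $z_l$ is free and contributes $\Gamma(f)$.

**Moment inequalities.** For real random variables $Z_1,\dots,Z_v$ and even $r$,
$$\Big\|\sum_j Z_j\Big\|_r\lesssim r\big\|\max_j|Z_j|\big\|_r+\sqrt r\,\Big\|\Big(\sum_j Z_j^2\Big)^{1/2}\Big\|_r+v\max|E\{Z_{j_1}\cdots Z_{j_r}\}|^{1/r}. \tag{4}$$
The last maximum is over distinct indices, and is zero if $v<r$. The appendix proves this variant of Pisier's inequality [11].

We also use Theorem 2 of [15]. Let $Z$ be a function of independent points, and let $Z^{(j)}$ result from redrawing point $j$. Let $\mathcal V=\sum_jE'(Z-Z^{(j)})_+^2$, where $E'$ averages over the redrawn points. For $r\ge2$,
$$\|(Z-EZ)_+\|_r\le\sqrt{3r\|\mathcal V\|_{r/2}}. \tag{5}$$

## III. RESULTS

**Theorem 1.** *There are absolute constants $A,A_0,C$ such that, under (1) and for every distance, there is a valid method with*
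$$\epsilon=C\Lambda^{1/4}\sqrt{t/n}+CM^{A_0}\sqrt{n_U}/n,$$
*where $n_U$ counts the in-sample examples that the method flags. If $k\le n^{1/A}$, then $n_U=0$.*

**Theorem 2.** *Under (1), that method has $E\{\epsilon\}\lesssim\Lambda^{1/4}\sqrt{t/n}$ for every $D$.*

**Theorem 3.** *There is a countable metric space on which, for all odd $k\le n$ and $e^{-n}\le\delta\le1/16$, every valid method has*
$$\sup_DE\{\epsilon\}\gtrsim\min\Big\{k,\ln\Big(e+\frac n{kt}\Big)\Big\}^{1/4}\sqrt{t/n}.$$

Under (1), $\ln(n/(kt))\ge L/2$. Hence:

**Corollary 4.** *Under (1), the smallest expected range of a valid method, in the worst case over distances and distributions, has order $\Lambda^{1/4}\sqrt{t/n}$.*

The proof of Theorem 1 combines two estimates. The coarse one applies to any count statistic but loses a poly factor, so we use it only on small parts of (2). The fine one handles the rest.

### A. The coarse estimate

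Let $\tau<1$. A set of items, with query set $S$, is *$\tau$-diffuse* for sample size $m$ if all its items satisfy
$$b_x\le\tau,\qquad mb_x\omega^2\ge\tau^{-2},\qquad \int_S\frac{\mu(B_x\cap B_{x'})}{b_{x'}}\,d\mu(x')\le\tau.$$
A nonempty such set has $\tau\gtrsim m^{-1/2}$. By convention, every set is $1$-diffuse.

**Lemma 5.** *There is an absolute $A_0\ge2$ with the following property. Let $\Psi$ be a count statistic of $m\le n$ points. With probability at least $1-e^{-M/2}$, one can estimate $\mu(\Psi)$ to within:*

*(a) $M^{A_0}(1+\sqrt{m_S})/m$, if $\Psi$ vanishes outside a known set $S$ that contains $m_S$ of the points;*

*(b) $M^{A_0}\tau^{1/12}/\sqrt m$, if its coefficients are supported on a $\tau$-diffuse set and $\tau$ is known.*

Diffuseness enters through the next lemma, proved in the appendix.

**Lemma 6.** *Let $m\ge M^{20}$. Let $G$ be a count statistic of a block of $\asymp m$ points, supported on a fixed $\tau$-diffuse set. Let $x_1,\dots,x_v$ be i.i.d. from $\mu$ and independent of the block. The coefficients may depend on them. Then*
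$$\|\mu(G^2)\|_M\le\mathrm{poly}\cdot\tau,\qquad \Big\|\sum_jG(x_j)^2\Big\|_M\le\mathrm{poly}\cdot(v\tau+1).$$

*Proof of Lemma 5.* We first describe one pass, for $m\ge M^{20}$ and $0<\beta\le1$. The first half of the sample will determine a set $X$. We will estimate $\mu(\Psi I_{X^c})$ so that, with probability at least $1-2e^{-M}$,
$$\mu(X)\le\beta,\qquad\text{error}\le\mathrm{poly}\cdot\frac{\tau^{1/4}}{\beta\sqrt m}. \tag{6}$$
Divide the first half into a list of *pins* and a block $P$. Divide the second half into $F_0$ and $F_1$, with $|F_1|=2h$ even. Each part has about $m/4$ points. Put $\sigma^2=M^3/m$.

*Levels.* An *$s$-combination* of a list of queries is a constant plus a real linear combination of at most $s$ of their indicators $I_{B_x}$. The list *spans* $q$ if some $M$-combination $f$ has $[a_q-f]\le\sigma$.

Let $[\cdot]_P$ be the bracket under the empirical distribution of $P$. For each fixed $x$, except with negligible probability, all $M^2$-combinations of $x$ and the pins satisfy
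$$[f]_P\le2[f]+\sigma,\qquad [f]\le2[f]_P+\sigma. \tag{7}$$
Indeed, coefficients matter only modulo $2\pi$, so a net of $n^{O(M^2)}$ functions suffices. Chernoff's bound gives failure probability $e^{-cM^3}$ for each.

The *level* of $q$ is the least power of two $d$ for which some $M$-combination $\tilde a_q$ of the first $d$ pins has $[a_q-\tilde a_q]_P\le3\sigma$. By (7), $[a_q-\tilde a_q]\le7\sigma$. If the pins run out, assign the next power of two and call it the *top level*.

Put $d'=\lceil d/(4M^2)\rceil$. If $d'\ge2$, then all but a negligible mass of level-$d$ items are spanned by $d'-1$ fresh random queries with probability at most $1/2$. To see this, note that the first $d/2$ pins contain $M^2$ disjoint lists of that length. An item with a larger spanning probability escapes all of them with probability at most $2^{-M^2}$.

Condition on the first half and discard the negligible exceptional items from the analysis. Let $\mathcal I_d$ be the remaining level-$d$ items in the support of $\psi$.

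*Cancellation is rare.* We claim that
$$R_d:=\Big(\int_{\mathcal I_d^M}|\Gamma(a_{q_1}+\dots+a_{q_M})|^{2h}\,dq_1\cdots dq_M\Big)^{1/M}\le\mathrm{poly}\cdot\frac{\tau^{1/4}}{\sqrt d}. \tag{8}$$
Take independent samples $F',F''$ of size $h$, and let
$$Y(x)=\int I(q\in\mathcal I_d)\,e^{ia_q(F')-ia_q(F'')}\gamma(\omega)\,d\omega.$$
Then $R_d=\|\mu(Y)\|_M$. Lemma 6 gives $R_d\le\mathrm{poly}\cdot\sqrt\tau$.

If $d'\ge2$, draw fresh queries $x_1,\dots,x_{d'}$. Form $Y_j$ from $Y(x_j)$ by keeping only the items not spanned by the other $d'-1$ queries, and dividing each by its probability of being kept. These weights are at most 2. The mean of $\sum_jY_j/d'$ over the fresh queries is $\mu(Y)$.

Any $M$ kept items with distinct indices have $[\sum a_q-\phi]>\sigma$ for every constant $\phi$. So a product of $M$ distinct $Y_j$ has expectation at most $e^{-cM^3}$ in absolute value. Jensen's inequality, (4), and Lemma 6 give
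$$R_d\le\mathrm{poly}\cdot(1/d+\sqrt{\tau/d}).$$
This is trivial when $d'=1$. Since $\min\{\sqrt\tau,1/d\}\le\tau^{1/4}/\sqrt d$, (8) follows.

*The set $X$.* Let $\ell_d(z)$ be the supremum of $|e^{if(z)}-1|$ over $M^2$-combinations $f$ of the first $d$ pins with $[f]_P\le17M\sigma$. We claim that
$$\mu(\ell_d)\le M^3\sqrt{d/m}. \tag{9}$$
For each $z$, choose such an $f_z$ attaining at least half the supremum. By (7), $[f_z]\le35M\sigma$. Draw a fresh block $V'$ of $v'=\lfloor(35M\sigma)^{-2}\rfloor$ points. Then $|\Gamma(f_z)|^{v'}\ge1/2$.

For fixed signs $\alpha(z)\in\mathbb C$ of modulus one, the function $z\mapsto\alpha(z)e^{if_z(V')}$ depends on $V'$ only through $d$ counts. It is therefore one of at most $(m+1)^d$ functions. By Hoeffding's inequality and a union bound, the expected gap between its mean over $V'$ and its mean under $\mu$ is $O(\sqrt{d\ln m/v'})$. That expected gap equals
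$$\int\alpha(z)\,\Gamma(f_z)^{v'-1}\big(e^{if_z(z)}-\Gamma(f_z)\big)\,d\mu(z).$$
Choose $\alpha$ to make the integrand nonnegative, and use $|1-\Gamma(f_z)|\le35M\sigma$. This proves (9).

Let $X$ contain each $z$ with $\ell_d(z)>M^4\sqrt{d/m}/\beta$ at some level below the top. Markov's inequality gives $\mu(X)\le\beta$. For the rest of the pass, set $\psi=0$ for queries in $X$.

*Withholding.* Estimate the top level by zero. The $M$th norm of its contribution is at most $R_d$, with $d\asymp m$.

For any other level $d$, place each point of $F_0$ in a withheld set $V$ independently with probability $\nu=M^{-4}$. Define
$$\Phi_q=\prod_{z\in F_0-V}\frac{e^{ia_q(z)}-\nu e^{i\tilde a_q(z)}}{1-\nu}.$$
The average of $\Phi_qe^{i\tilde a_q(V)}$ over the choice of $V$ is exactly $e^{ia_q(F_0)}$.

Each factor of $\Phi_q$ has squared modulus $1+\nu|e^{ia_q(z)}-e^{i\tilde a_q(z)}|^2/(1-\nu)^2$. Except with negligible probability, these squared differences sum to at most $100M^3$ over $F_0$. In that case $|\Phi_q|\le2$ for every $V$. So we may replace $\Phi_q$ by zero whenever $|\Phi_q|>2$. Let
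$$G(x)=\int I(q\text{ has level }d)\,\psi(q)\,\Phi_q\,e^{i\tilde a_q(V)+ia_q(F_1)}\gamma(\omega)\,d\omega.$$
The estimate is the empirical mean of $G$ over $V$ (zero if $V$ is empty), averaged over the choice of $V$.

By Jensen's inequality, it suffices to treat one choice. We may fix $F_0-V$ and assume $v=|V|\ge\nu m/8$. Apply (4), with $r=M$, to $Z_j=G(z_j)-\mu(G)$. By Lemma 6, its first two terms are at most $\mathrm{poly}\cdot(1+\sqrt{v\tau})$.

For the third term, put $f=\sum_l a_{q_l}$ and $\tilde f=\sum_l\tilde a_{q_l}$. Apply (3) and average over $F_1$:
$$|E\{Z_1\cdots Z_M\}|\le2^M\int|\Gamma(f)|^{2h}\prod_l\big|e^{i\tilde f(x_l)}-\Gamma(\tilde f)\big|\,dq_l.$$
The integral is over items of $\mathcal I_d$ with queries outside $X$.

Tuples with $|\Gamma(f)|\le1-\sigma^2/2$ contribute negligibly. Every other tuple has a constant $\phi$ with $[f-\phi]\le\sigma$, and hence $[\tilde f-\phi]\le8M\sigma$. By (7), $\tilde f-\phi$ is one of the functions defining $\ell_d$. Each factor in the product is then at most
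$$\ell_d(x_l)+8M\sigma\le\mathrm{poly}\cdot\sqrt{d/m}/\beta.$$
Now use (8), sum over the $O(\ln m)$ levels, and apply Markov's inequality. This proves (6).

*Recursion.* To estimate $\mu(\Psi I_S)$ for a known $S$, condition on the points outside $S$. Estimate the mean under $\mu(\cdot\mid S)$ from the remaining $m_S$ points, and multiply by $m_S/m$. By Chernoff's bound, using $m_S/m$ for $\mu(S)$ costs at most $\mathrm{poly}\cdot(1+\sqrt{m_S})/m$. So (a) reduces to the case in which $S$ is the whole space.

In that case, make one pass with $\tau=1$ and $\beta=1/100$. Treat $X$ recursively, using the $m_X\le m/100$ points of the second half that fall in it. The error bound satisfies
$$e(m)\le\mathrm{poly}/\sqrt m+(3m_X/m)\,e(m_X).$$
For $m<M^{20}$, estimate zero. Induction gives $e(m)\le\mathrm{poly}/\sqrt m$, using $O(\ln m)$ passes. This proves (a).

For (b), make one pass with $\beta=\tau^{1/6}$, then apply (a) to $X$ on the second half. ∎

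### B. The fine estimate

**Lemma 7.** *Assume (1). Let $P_1,P_2,V$ be independent blocks of $v$ points from $\mu$, with $n/\mathrm{poly}\le v\le n$. Let $N(x)$ be a known integer plus the number of their points in $B_x$. Suppose that, for all $x$ and $z$,*
$$b_x\le\eta,\qquad\mu\{x':z\in B_{x'}\}\le\eta,\qquad\text{where }\eta\le\mathrm{poly}\cdot k/n.$$
*For a known set $S_0$, let $S=\{x\in S_0:|P_1\cap B_x|<\kappa\}$. Let $\Psi$ be the part of the integral in (2) with $x\in S$ and $|\omega|\le\omega_*$, where $0<\omega_*\le\min\{\pi,\mathrm{poly}/\sqrt k\}$. Then $\mu(\Psi)$ can be estimated to within $C\Lambda^{1/4}\sqrt{t/v}$ with probability at least $1-\delta/20$.*

The estimate lets queries with similar neighborhoods vote on whether a test point should count itself. Similarity is measured by the Jaccard pseudometric
$$J(x,x')=\mu(B_x\triangle B_{x'})/\mu(B_x\cup B_{x'}).$$
The next lemma, proved in the appendix, says that such votes are nearly unanimous.

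**Lemma 8.** *Let $T$ be a set of queries with $b_x>0$, and let $0<\theta\le1/4$. Among the $x'\in T$ with $J(x,x')\le\theta$, let $\alpha_1(x)$ be the mass of those with $x\in B_{x'}$, and let $\alpha_0(x)$ be the mass of the rest. Let $\deg(x)=\int_T I_{B_{x'}}(x)\,b_{x'}^{-1}d\mu(x')$. For each fixed $C_1\ge1$,*
$$\int_{T\cap\{\deg\le C_1/\theta\}}\frac{\min\{\alpha_0(x),\alpha_1(x)\}}{b_x}\,d\mu(x)=O\big(\theta\ln^2(1/\theta)\big).$$

*Proof of Lemma 7.* Let $K$ be a large absolute constant. The constants in exponential decay rates below do not depend on $K$. Put
$$\zeta=KL/\omega_*^2,\qquad s_x=vb_x,\qquad \hat s_x=|P_1\cap B_x|,\qquad \hat d(x,x')=|P_1\cap(B_x\triangle B_{x'})|.$$

*The estimate.* The *band* of an item is the least integer $j\ge0$ with $\hat s_x\omega^2\le4^jKL$. Band $j\ge1$ requires $\hat s_x>4^{j-1}\zeta$. Define
$$\hat h(x)=\sum_{x'\in P_2\cap S}\frac{I_{B_{x'}}(x)}{\hat s_{x'}+\zeta},\qquad H_0=S,\qquad H_j=\{x:\hat h(x)>4^j\}\quad(j\ge1).$$
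The *voters* for $(x,j)$ are the $x'\in P_2\cap S$ with $\hat d(x,x')\le4^{-j}\hat s_x/5$. Set $\lambda_j(x)=1$ if $x\notin H_j$ and more than half of the voters have $x\in B_{x'}$. Otherwise set $\lambda_j(x)=0$. For $q$ in band $j$, write $\lambda(q)=\lambda_j(x)$.

The estimate is the mean over $z\in V$ of $\Psi(z)$, except that at each frequency $\omega$ the contribution of $z$ to its own count is replaced by $\lambda(z,\omega)$. Given $P_1$ and $P_2$, its error is $\sum_jZ_j/v$, with $Z_j$ as in (3), $f_q=a_q$, and $\phi_q=\omega\lambda(q)$.

We have $|Z_j|\le C$. Indeed, a truncation of (2) is a difference of two Dirichlet integrals, which are uniformly bounded, and the replacement changes it by at most $\int|\omega|\gamma(\omega)\,d\omega\le2\pi$.

Let $r$ be the least even integer above $\ln(40/\delta)$. By (4) and Markov's inequality, it suffices to show that
$$|E\{Z_1\cdots Z_r\mid P_1,P_2\}|\le\big(Cr\sqrt\Lambda/v\big)^{r/2}, \tag{10}$$
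except with probability $O(e^{-M})$.

*Expansion into components.* Call $x,x'$ *adjacent* if $x\in B_{x'}$, or $x'\in B_x$, or $\mu(B_x\cap B_{x'})>1/(r^3v\omega_*^2)$. Since $\int\mu(B_x\cap B_{x'})\,d\mu(x')\le\eta^2$, each query is adjacent to a mass of at most $\mathrm{poly}\cdot k/n$.

Split a tuple in (3) into connected components $Q$, and put $f_Q=\sum_{l\in Q}a_{q_l}$. The function $f$ vanishes on a set of mass at least $1/2$, so $1-|\Gamma(f)|^2\ge[f]^2/2$. Removing the overlaps between components shows that $[f]^2\ge\sum_Q[f_Q]^2-r/v$. Hence
$$|\Gamma(f)|^{v-r}\le e^r\prod_Qe^{-cv[f_Q]^2}.$$

Let $\langle\cdot\rangle$ denote distance to $2\pi\mathbb Z$. The $l$th factor in (3) has modulus at most $u_l+r\omega_*\eta$, where
$$u_l=\Big\langle\omega_l\lambda(q_l)+\sum_{j\ne l}a_{q_j}(x_l)\Big\rangle$$
depends only on the component of $l$.

Let $w_s$ be the integral of $e^{-cv[f_Q]^2}\prod_{l\in Q}(u_l+r\omega_*\eta)$ over connected $s$-tuples. Summing over set partitions bounds the left side of (10), for every $\xi>0$, by
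$$e^r\,r!\,\xi^{-r}\exp\Big(\sum_{s\le r}w_s\xi^s/s!\Big).$$
Take $\xi=\sqrt{rv}/\Lambda^{1/4}$. It remains to prove
$$w_2\lesssim\sqrt\Lambda/v,\qquad w_s\le(rv)^{-s/2}\quad(s\ne2). \tag{11}$$

*Components of size $s\ge3$.* Counting spanning trees gives
$$w_s\le\mathrm{poly}^s(k/n)^{s-1}k^{-s/2}\le\big(\mathrm{poly}\cdot(k/n)^{1/6}/\sqrt n\big)^s.$$
This proves (11) for $s\ge3$.

*Single items.* Let $o_x=\lceil\max\{2s_x,\zeta\}\rceil$, and let $O=\{x:o_x\le k,\ \hat s_x\ge o_x\}$. If $x\in S-O$ and $\lambda(q)=1$, then $s_x\omega^2\ge KL/2$, so $e^{-cv[a_q]^2}\le k/n$. Therefore
$$w_1\le\mathrm{poly}\cdot\big(\sqrt k/n+\mu(O)\big),\qquad E\{\mu(O)\}\le e^{-c\zeta}.$$

If $k>n^{1/10}$, then $\zeta\ge M^2$ and $\mu(O)$ is negligible.

If $k\le n^{1/10}$, then $e^{-c\zeta}\le n^{-10}$ for large $K$. Deleting one point lowers $\mu(O)$ by at most $\eta$, and these decreases sum to at most $k\mu(O)$. So (5) gives $\|\mu(O)\|_M\lesssim n^{-10}+Mk\eta$.

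In both cases, (11) holds for $s=1$, except with probability $O(e^{-M})$.

*Pairs.* Write $B,B',s,s'$ for the sets and sizes of $x,x'$, and reverse the sign of $\omega'$. Up to an additive $1/n$ from the terms containing $r\omega_*\eta$, the weight $w_2$ is at most
$$W=\iint_{\text{adjacent}}u\,u'\,e^{-c\mathcal E}\,dq\,dq',$$
where
$$u=\langle\omega\lambda(q)-\omega'I_{B'}(x)\rangle,\qquad u'=\langle\omega'\lambda(q')-\omega I_B(x')\rangle,$$
$$\mathcal E=v\big(\omega^2\mu(B-B')+\omega'^2\mu(B'-B)+\langle\omega-\omega'\rangle^2\mu(B\cap B')\big).$$
For fixed $x$, the integral of $uu'$ over the other variables is at most $\mathrm{poly}/n$. So pairs with $c\mathcal E>L$ contribute at most $1/n$, and we ignore them.

Call a sum of independent $[0,1]$ variables *accurate* if it is within $(\bar s+\zeta)/100$ of its mean $\bar s$. This fails with probability at most $2e^{-c\zeta}$. Call $x$ *reliable* if:

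- $\hat s_x$ is accurate;
- the $x'$ for which $\hat s_{x'}$ or $\hat d(x,x')$ is inaccurate have mass at most $1/v$;
- given $P_1$, the sum $\zeta\hat h(x)$ and both vote counts for every band are accurate.

A fixed $x$ is unreliable with probability $O(ne^{-c\zeta})$. We now bound the part of $W$ from reliable pairs.

First suppose both items are in band 0. Then $uu'\gamma(\omega)\gamma(\omega')\le I_{B'}(x)I_B(x')$. By symmetry, assume $s\le s'$. Integrating $e^{-c\mathcal E}$ over $\omega'$ gives $O(s^{-1/2})$. The range of $\omega$ has length $O(\min\{1,\sqrt{L/s}\})$, and $\mu(B)=s/v$. The contribution is therefore
$$\lesssim\frac1v\int_S\sqrt{\min\{s_x,L\}}\,d\mu(x). \tag{12}$$

Next suppose the bands are $j\ge1$ and $j'$. This requires $k>\zeta\ge L$, so $\Lambda=L$. The bound $c\mathcal E\le L$ gives, in turn,
$$\mu(B-B')\lesssim4^{-j}b_x/K,\qquad\langle\omega-\omega'\rangle^2\lesssim\omega^2/K,\qquad\mu(B'-B)\lesssim4^{-j}b_x/K,$$
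with constants independent of $K$. For large $K$, both $|\omega'/\omega|$ and $s'/s$ are close to one. Also $|j-j'|\le1$ and $J(x,x')\le4^{-\max\{j,j'\}}/100$.

Define $g_j(x,x')=I_B(x')$ if $x\in H_j$. Otherwise define
$$g_j(x,x')=|\lambda_j(x)-I_{B'}(x)|\;I\big(J(x,x')\le4^{-j}/100\big).$$
We have $u\le|\omega|\,|\lambda_j(x)-I_{B'}(x)|+\langle\omega-\omega'\rangle I_{B'}(x)$, and likewise for $u'$. Multiply these bounds and use $\lambda_j=0$ on $H_j$:
$$uu'\lesssim\omega^2\big(g_j(x,x')+g_{j'}(x',x)\big)+\langle\omega-\omega'\rangle^2I_B(x').$$

Here $\mathcal E\gtrsim s\langle\omega-\omega'\rangle^2$ and $|\omega|\asymp2^j\sqrt{L/s}$. The last term contributes at most a constant times
$$\frac sv\int_{|\omega|\gtrsim\sqrt{L/s}}s^{-3/2}\omega^{-2}\,d\omega\lesssim\frac1v.$$
The other terms contribute at most a constant times
$$\frac{\sqrt L}v\sum_{j\ge0}2^jQ_j,\qquad Q_j=\iint\frac{g_j(x,x')}{b_x}\,d\mu(x')\,d\mu(x), \tag{13}$$
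where $x$ ranges over reliable queries having a band $j$, and $x'$ ranges over $S$.

We claim that $Q_j\lesssim(j+1)^24^{-j}$. This is immediate for $j=0$. For $j\ge1$, a reliable $x$ has
$$\hat h(x)\lesssim1+\int I_{B_{x'}}(x)\,b_{x'}^{-1}d\mu(x'),$$
and the right side has $\mu$-mean at most 2. So $H_j$ contributes $O(4^{-j})$.

For $x\notin H_j$, let $T$ consist of the queries in $S$ with accurate $\hat s_x$ and $s_x\ge\zeta/4$. Reliability gives $\deg(x)\lesssim4^j$. Up to mass $1/v$, the set of potential voters contains the ball of radius $4^{-j}/100$ about $x$ in $S$ and lies in the ball of radius $4^{-j}$ in $T$. Since the vote counts are accurate, the losing side has mass
$$O\big(\min\{\alpha_0(x),\alpha_1(x)\}+\zeta/v\big),$$
with $\alpha_0,\alpha_1$ taken at radius $\theta=4^{-j}$. As $\zeta/s_x\lesssim4^{-j}$, Lemma 8 proves the claim. Thus (13) is $O(\sqrt\Lambda/v)$.

If $k>n^{1/10}$, the unreliable mass is negligible and $\Lambda=L$, so (12) and (13) give (11).

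Finally, let $k\le n^{1/10}$. Chernoff's bound gives $E\{\sqrt{s_x}\,I(\hat s_x<\kappa)\}\lesssim\sqrt k$. With (12) and (13), this yields $E\{W\}\lesssim\sqrt\Lambda/v$.

To get concentration, link two inputs when either lies in the other's set. Membership of $x$ in $S$, and all values $\lambda(x,\omega)$, depend only on points of $P_1\cup P_2$ within three links of $x$. This holds because every voter shares a point of $P_1$ with $B_x$. Except with negligible probability, each of these points, and each redrawn copy, is linked to at most $\mathrm{poly}\cdot k$ others.

Redrawing one point therefore affects queries of mass at most $\mathrm{poly}\cdot k^3/n$, and changes $W$ by at most $\mathrm{poly}\cdot k^3/n^2$. By (5),
$$\|(W-EW)_+\|_M\le\mathrm{poly}\cdot k^3/n^{3/2}\le1/n.$$
This proves (11), and hence (10). ∎

### C. The error bound

*Proof of Theorem 1.* Weight the estimate for each class by its in-sample frequency $m/n$. By Hoeffding's inequality, the errors in these frequencies cost $O(\sqrt{t/n})$, except with probability $\delta/10$. So it suffices to treat one class.

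Put $\Delta=M^{40A_0}$. If $m\le n/\Delta$, apply Lemma 5(a). The weighted error is $O(n^{-1/2})$. Otherwise split the points into four equal blocks $E_1,\dots,E_4$, conditioning on any leftovers, and proceed as follows.

1. **Remove heavy queries.** Discard $x$ if $|E_1\cap B_x|\ge\kappa$, since then $\Psi^*(x)=0$. Apart from negligible mass, the surviving queries have $b_x\lesssim kM^2/m$.

2. **Set aside hubs.** Call $z$ a *hub* if it lies in $B_x$ for more than $k\Delta M^2$ surviving $x\in E_2$. Let $H$ be the set of hubs. Apart from negligible mass, Chernoff's bound shows that each hub is covered by a mass $\gtrsim k\Delta M^2/m$ of surviving queries, and each non-hub by a mass $\lesssim k\Delta M^2/m$. The average covering mass is $O(kM^2/m)$, so $\mu(H)\lesssim1/\Delta$. Lemma 5(a), applied on $E_4$, handles the queries in $H$ with error $O(m^{-1/2})$.

3. **Condition on hub points.** For the remaining queries, condition on $E_1,E_2,E_3$ and on the points of $E_4$ in $H$. The other $\asymp m$ points of $E_4$ are i.i.d. from $\mu(\cdot\mid H^c)$. We estimate means under this distribution and multiply by the observed frequency of $H^c$, at a cost of $O(\sqrt{t/m})$.

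4. **Handle thin queries.** Do this step only if $k>\Delta^2$. Call a remaining query *thin* if $|E_3\cap(B_x-H)|\le k/\Delta$. Put $\rho=M\sqrt{k/\Delta}$ and
$$\hat N(x)=N(x)-|E_4\cap(B_x-H)|+|E_3\cap(B_x-H)|.$$
This quantity is fixed by the conditioning. For fixed $x$, the two displayed counts are i.i.d. binomials given $H$. So it is negligibly likely that $x$ is thin and $|\hat N(x)-N(x)|>\rho$.

   Let $U$ be the set of thin queries with $|\hat N(x)-\kappa|\le\rho$. Flag the points of $E_4$ in $U$, and treat $U$ by Lemma 5(a). On the other thin queries, $\Psi^*$ agrees with the fixed function $I(\hat N<\kappa)$, up to negligible mass. Estimate that part by an empirical mean, with error $O(\sqrt{t/m})$.

5. **Split the frequencies.** Let $S_0$ contain the queries not yet handled. Replace $B_x$ by $B_x-H$ for $x\in S_0$, and by the empty set otherwise. Divide the non-hub points of $E_4$ into equal blocks $P_1,P_2,V$. Since $\Psi^*=0$ on $S_0-S$, only the set $S$ of Lemma 7 matters. Put $\omega_*=\pi\min\{1,\Delta/\sqrt k\}$. Use Lemma 7 for $|\omega|\le\omega_*$, and Lemma 5(b) on $V$ for $|\omega|>\omega_*$.

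We check the hypotheses in step 5. The exceptional inputs for the Chernoff bounds are determined by $E_1,E_2,E_3$ and have negligible mass. We may condition on $E_4$ avoiding them, and remove them from $\mu$. Lemma 7 then applies with $\eta=Ck\Delta M^2/m$.

High frequencies occur only if $k>\Delta^2$. In that case the queries in $S$ are not thin, so $vb_x\gtrsim k/\Delta$. Hence $vb_x\omega^2\gtrsim\Delta$, and the overlap integral in the definition of diffuseness is $O(v\Delta\eta^2/k)\le\mathrm{poly}\cdot k/n$. These items are therefore $\Delta^{-1/3}$-diffuse. Their error is at most $M^{A_0}\Delta^{-1/36}/\sqrt v\le v^{-1/2}$.

Give each use of Hoeffding's inequality in steps 3 and 4 failure probability $\delta/20$. Summing the weighted errors over both classes gives the stated $\epsilon$, with total failure probability at most $\delta$. If $k\le n^{1/A}$, then $k\le M$, so step 4 is skipped and $n_U=0$. ∎

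*Proof of Theorem 2.* Flags occur only when $k>\Delta^2$ and $m>n/\Delta$. For fixed $x$, membership in $U$ implies $|N(x)-\kappa|\le2\rho$, except with negligible probability. The variable $N(x)$ is binomial, and every value in this window has probability $O(k^{-1/2})$, whatever $b_x$ may be. So $E\{\mu(U)\}\lesssim M/\sqrt\Delta$.

Given the conditioning in step 3, each non-hub point of $E_4$ is flagged with probability $\mu(U\mid H^c)$. Hence $E\{n_U\}\lesssim nM/\sqrt\Delta$. By Jensen's inequality, the second term of $\epsilon$ has expectation $O(n^{-1/2})$. ∎

### D. The lower bound

*Proof of Theorem 3.* Use a star with center $0$ and leaves $1,2,\dots$. Each leaf is at distance 1 from the center and distance 2 from every other leaf.

If an event has probability at least $1/2$ under $\mathbb P_0$ and at most $2\delta$ under $\mathbb P_1$, then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\tfrac12\ln\tfrac1{8\delta}\ge t/8. \tag{14}$$

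First put all inputs at the center, with label 1 having probability $1/4$ or $1/4+g$, where $g=c\sqrt{t/n}$. For each $F$, the two error rates differ by $g$. If $\sup_DE\{\epsilon\}\le g/8$, then the event that the reported interval misses the second error rate meets the conditions of (14). But the divergence is $O(ng^2)$, a contradiction for small $c$.

So we may assume that $\Lambda'=\min\{k,\ln(e+n/(kt))\}$ exceeds a large constant. Give the center label 0, and use $h=\lfloor n/(8\kappa)\rfloor$ leaves with label 1.

*Two priors.* Let $\pi_0$ be the Gamma distribution with shape $\kappa$ and rate 1. Given $\theta\sim\pi_0$, let $N$ be Poisson with mean $\theta$. Its marginal law $m_0$ is negative binomial, with $\max_jm_0(j)\asymp m_0(\kappa)\asymp\kappa^{-1/2}$. Given $N$, the variable $\theta$ is Gamma with shape $N+\kappa$ and rate 2.

Put $w^2=\Lambda'/(20\kappa)\le1/10$ and
$$\varphi_\infty(\theta)=\mathrm{Re}\int_0^w\exp\big(2(1-e^{-i\omega})\theta-2i\kappa\omega\big)\,d\omega.$$
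Then $|\varphi_\infty(\theta)|\le we^{w^2\theta}$ and
$$E\{\varphi_\infty\mid N\}=\int_0^w\cos(\omega(N-\kappa))\,d\omega.$$
The last expression equals $w$ at $N=\kappa$. By Parseval's identity, its mean square is $O(w/\sqrt\kappa)$.

Let $\varphi$ be $\varphi_\infty I(\theta\le8\kappa)$, centered under $\pi_0$. Since $E\{e^{\theta/2}\}=2^\kappa$, the truncation changes the function by at most $we^{-\kappa/2}$ in $L^2(\pi_0)$. The centering constant is $O(w/\Lambda'^{1/4})$. Thus $\bar\varphi(N)=E\{\varphi\mid N\}$ satisfies
$$\bar\varphi(\kappa)\ge w/2,\qquad E\{\bar\varphi^2\}\lesssim w/\sqrt\kappa,\qquad\text{and also}\quad|\varphi|\le2we^{0.4\Lambda'}.$$

Let $a^2=c_1t\sqrt\kappa/(hw)$ for a small constant $c_1$. Since $t/h\lesssim e^{-\Lambda'}$, we have $|a\varphi|\le1/2$. So $\pi_1=(1+a\varphi)\pi_0$ is a distribution. Its marginal law is $m_1=(1+a\bar\varphi)m_0$, and
$$h\,\mathrm{KL}(m_0\|m_1)\le2ha^2E\{\bar\varphi^2\}\lesssim c_1t. \tag{15}$$

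*Samples of size $n$.* Under $\mathbb P_b$, for $b\in\{0,1\}$, draw $(\theta_j,N_j)$ independently for $1\le j\le h$, using $\pi_b$. On the event $G=\{\sum_{j\ge1}N_j\le n\}$, let $N_0=n-\sum_{j\ge1}N_j$. Draw $\theta_0$ from the Gamma distribution with shape $N_0+1$ and rate 1. Let $F$ have these counts, in random order.

Given $G$ and all the $\theta_j$, the counts have probability proportional to $\prod_{j\ge0}\theta_j^{N_j}/N_j!$. So $F$ is an i.i.d. sample from the distribution with masses $\theta_j/\Theta$, where $\Theta=\sum_{j\ge0}\theta_j$. The guarantees of a valid method therefore hold conditionally on $G$.

If $N_0\ge k$, then $p^*=\Theta^{-1}\sum_{j\ge1}\theta_jI(N_j<\kappa)$. Put $\hat e=n^{-1}\sum_{j\ge1}N_jI(N_j<\kappa)$. The Poisson identity $E_b\{\theta I(N=j)\}=(j+1)m_b(j+1)$ gives
$$E_b\{(\theta-N)I(N<\kappa)\}=\kappa\,m_b(\kappa).$$
Write $\beta_b=h\kappa\,m_b(\kappa)/n$.

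Under $\pi_0$, the variables $\theta-N$ and $N-\kappa$ have exponential tails at scale $\sqrt\kappa$. The same holds under $\pi_1\le\frac32\pi_0$. By Bernstein's inequality, with $\mathbb P_b$-probability at least $1-\delta$,
$$N_0\ge n/2\ge k,\qquad|\Theta-n|\lesssim\sqrt{nt},\qquad|p^*-\hat e-\beta_b|\lesssim\sqrt{t/n}.$$
The gap between the two centers is
$$g=\beta_1-\beta_0\gtrsim aw/\sqrt\kappa\gtrsim\sqrt{c_1}\,\Lambda'^{1/4}\sqrt{t/n}.$$
For large $\Lambda'$, the preceding bound on $|p^*-\hat e-\beta_b|$ is at most $g/8$.

Suppose $\sup_DE\{\epsilon\}\le g/32$. The event
$$G\cap\{\epsilon\le g/8,\ |\hat p-\hat e-\beta_0|\le g/4\}$$
has probability at least $3/4-2\delta\ge1/2$ under $\mathbb P_0$, and at most $2\delta$ under $\mathbb P_1$. It depends only on the counts and on independent randomness. For small $c_1$, (14) contradicts (15). ∎

## IV. DISCUSSION

Under (1), reusing the in-sample examples costs a factor of order $\min\{k,\ln(n/k)\}^{1/4}$ relative to a fresh test set. The cost stops growing once $k$ passes about $\ln n$, and it does not grow as $\delta$ shrinks.

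Two questions about rates remain. The first is whether Theorem 3 is tight when (1) fails. Lemma 5(a) does not use (1), but it loses a power of $\ln(n/\delta)$. The second is what the best nonrandom range is for $k>n^{1/A}$.

The method is not yet practical, and this paper reports no tests. Its constants are large, and the coarse estimate searches over sparse combinations of pins, for which we give no polynomial-time algorithm. The fine estimate needs only neighborhood counts and votes, so it is the natural place to start on an implementation.

## APPENDIX

*Proof of (4).* Fix the values of the $Z_j$. Put
$$\Sigma=\sum_jZ_j,\qquad\sigma^2=\sum_jZ_j^2,\qquad Z_*=\max_j|Z_j|,\qquad\vartheta=4rZ_*+\sqrt{8r}\,\sigma.$$
Let $e_s$ be the elementary symmetric polynomials of the $Z_j$. Since $r$ is even, we may assume $\Sigma\ge0$.

If $\Sigma>\vartheta$, then $e_s\ge\Sigma e_{s-1}/(2s)>0$ for all $s\le r$. This follows by induction from Newton's identities:
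$$se_s\ge e_{s-1}\Big(\Sigma-\sum_{j\ge2}\sigma^2Z_*^{j-2}(2r/\Sigma)^{j-1}\Big)\ge e_{s-1}\Sigma/2.$$
So $r!\,e_r\ge(\Sigma/2)^r$.

If $\Sigma\le\vartheta$, use $|\prod_j(1+\xi Z_j)|\le\exp(|\xi|\Sigma+|\xi|^2\sigma^2/2)$ for complex $\xi$. Cauchy's estimate on $|\xi|=r/\vartheta$ gives $r!\,|e_r|\le(e^2\vartheta)^r$.

In both cases, $\Sigma^r\le(C\vartheta)^r+2^rr!\,e_r$. Take expectations. ∎

*Proof of Lemma 6.* Since $|G|\lesssim\ln n$, we may assume $\tau\le1/(4M)$. Take $B_x$ to be empty for queries outside the diffuse set.

Write the $M$th moment of $\sum_jG(x_j)^2/v$ as the expectation of a product over $M$ uniformly random indices. Call a position in the product *old* if its index repeats an earlier one, or if earlier sets cover more than half the mass of its set. Given the earlier indices and queries, this has probability at most $M/v+2M\tau$. Bound the factor at an old position by $C\ln^2n$.

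The union of the $M$ sets has mass at most $1/4$. So, except with negligible probability, it holds at most half of the block. Now fix all the queries. At a position that is not old, condition also on the block's points in the earlier sets, which determine the earlier factors. The current count is a constant plus a binomial whose atoms are $O((mb_x)^{-1/2})$. By Parseval's identity, the conditional mean of $G(x)^2$ is at most a constant times
$$(mb_x)^{-1/2}\int_{|\omega|\ge1/(\tau\sqrt{mb_x})}\omega^{-2}\,d\omega\lesssim\tau.$$

Integrating the factors from last to first bounds the moment by $(\mathrm{poly}\cdot(\tau+1/v))^M$. For $\mu(G^2)$, use $M$ independent queries, so that no index repeats. ∎

*Proof of Lemma 8.* Let $R=\lceil\log_2(8C_1/\theta^2)\rceil$. If $(2R+2)\theta>1/2$, then $\theta$ is bounded below by a constant. The result then follows from $\alpha_1(x)/b_x\le2\deg(x)$ and $\mu(\deg)\le1$.

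Otherwise, queries within distance $(2R+2)\theta$ have sets whose masses are within a factor of two. Let $\mathcal B_j(x)$ be the ball of radius $j\theta$ in $T$, and let $v_j(x)$ be its mass. With $0/0=0$, define
$$G_j(x)=\int_T\frac1{b_{x'}v_j(x')}\int_{\mathcal B_j(x')}I(x\in B_{x'}\triangle B_{x''})\,d\mu(x'')\,d\mu(x').$$
Then $\mu(G_j)\le2j\theta$ for $j\le2R+2$.

Queries with $v_1(x)\le\theta b_x$ contribute at most $\theta$ to the integral in the lemma. For any other $x$ with $\deg(x)\le C_1/\theta$, there are two cases.

*Case 1: some odd $j\le2R-1$ has $v_{j+2}(x)\le2v_j(x)$.* For $x'\in\mathcal B_1(x)$, we have
$$\mathcal B_j(x)\subseteq\mathcal B_{j+1}(x')\subseteq\mathcal B_{j+2}(x).$$
For each $x''$, the $x'\in\mathcal B_1(x)$ with $x\in B_{x'}\triangle B_{x''}$ have mass at least $\min\{\alpha_0(x),\alpha_1(x)\}$. So $G_{j+1}(x)\ge\min\{\alpha_0(x),\alpha_1(x)\}/(4b_x)$.

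*Case 2: there is no such $j$.* Then $v_{2R+1}(x)>2^R\theta b_x\ge8C_1b_x/\theta$. For $x'\in\mathcal B_1(x)$, the ball $\mathcal B_{2R+2}(x')$ has at least this mass. Its members $x''$ with $x\in B_{x''}$ have mass at most $4b_x\deg(x)$, which is at most half of the ball. So $G_{2R+2}(x)\ge\alpha_1(x)/(4b_x)$.

The integral is therefore at most $\theta+4\sum_{j\le2R+2}\mu(G_j)=O(\theta R^2)$. ∎
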